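# The Price of Quantization in Deterministic Online Caching: Asymptotically Exact Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Online Gradient Descent (qOGD) serves requests in constant amortized time by storing only whole chunks of size $\varepsilon$. Its regret bound pays for this with a term of order $\varepsilon T$. We determine how much of this price is necessary. We consider deterministic policies restricted to arbitrary finite sets of storage levels, with heterogeneous object sizes and weights, against comparators that evict at most $P$ bytes. We identify the minimax regret up to a factor $1+o(1)$ when the cache is large relative to the objects, $P$ is large relative to the cache, and every object class is sufficiently numerous. For equal chunks and the byte hit ratio, if also $\varepsilon=o(s_{\max})$ and $P=o(s_{\max}T)$, where $s_{\max}$ is the largest object size, the value is

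$$\min_{m\in\{1,2,\dots\}}\left\{\frac{(m+1)\,\varepsilon T}{2}+\frac{s_{\max}P}{m\,\varepsilon}\right\}.$$

We show that qOGD attains this value. Its published quantization term can therefore be halved, and in this regime no deterministic policy with the same granularity does better to leading order.

**Keywords:** Caching, Online learning, Dynamic regret, Quantization, Lower bounds

## 1. Introduction

A cache holds a small part of a large catalog and must choose that part before it sees the requests. Regret analysis compares the reward of these choices with that of a comparator that knows the requests in advance. When the comparator may change its content within a budget, the gap is called dynamic regret.

Gradient-based caching policies [9] are usually analyzed with real-valued states. Pinillo Esquivel, Alouf, Carra and Neglia [1] made finite precision part of the design. Their policy, qOGD, stores an integer number of chunks of each object. Its regret bound is essentially that of Online Gradient Descent (OGD) plus a term proportional to $\varepsilon T$. The lower bounds in [1] do not depend on $\varepsilon$. They leave open whether this term comes from the analysis, from the algorithm, or from quantization itself.

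In this paper, we separate these three sources. The difficulty is that the two natural adversaries are very different. To exploit rounding, one requests whatever the policy has rounded down, which lets the policy steer the request sequence. To exploit uncertainty about the future, one requests at random, and rounding errors then average out. We construct an adversary that collects both losses on the same requests.

Our main contributions are the following.

- **Minimax value.** For deterministic policies with arbitrary storage levels, sizes and weights, we express the minimax dynamic regret through an explicit linear program (Theorem 2). The relative error vanishes for large caches, eviction budgets and catalogs, uniformly in the number of levels.
- **Optimality of qOGD.** For the byte hit ratio and integer steps, we improve the term $\varepsilon T$ of [1] to $\varepsilon T/2$. With small chunks and a sublinear eviction budget, the resulting bound matches our lower bound, including the constant (Corollary 2).
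- **Other metrics and quantizers.** In the analogous regime for the object hit ratio, and at fine granularity, the worst-case guarantee of [1] can be improved by a factor $\sqrt{s_{\max}/s_{\min}}$ and no more (Corollary 3). We also bound what unequal chunks can gain (Section 5.3).

Section 2 states the problem and reviews earlier bounds. Section 3 analyzes a family of policies that contains qOGD. Section 4 proves the matching lower bound, and Section 5 evaluates it. Section 6 discusses limitations and Section 7 concludes.

## 2. Background and Motivation

Vectors are in bold, and $(\cdot)^+$ is the componentwise positive part. Table 1 lists the main symbols.

**Table 1: Notation.**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $N,\ T$ | Catalog size; horizon | $q_j,\ c_j$ | Storage levels; chunk fractions |
| $C,\ P$ | Capacity; eviction budget | $\varepsilon$ | Size of equal chunks, in bytes |
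| $s_n,\ w_n$ | Size and weight of object $n$ | $b_j$ | Threshold of chunk $j$ |
| $\boldsymbol y_t,\ \boldsymbol z_t$ | Policy and comparator states | $\lambda$ | Price per evicted byte |

### 2.1. Problem formulation

We use the model of [1]. The feasible cache states form the set

$$\mathcal Y=\Big\{\boldsymbol y\in\mathbb R^N:\ \boldsymbol 0\le \boldsymbol y\le \boldsymbol s,\ \textstyle\sum_n y_n\le C\Big\}.$$

In round $t$ the policy holds $\boldsymbol y_t\in\mathcal Y$, object $r_t$ is requested, and the policy earns $w_{r_t}y_{t,r_t}$. The weights $w_n=1$ correspond to the byte hit ratio, and $w_n=1/s_n$ to the object hit ratio.

**Definition 1 (Quantized policy).** A *quantizer* is a set of levels $Q=\{0=q_0<q_1<\dots<q_k=1\}$. Its chunk fractions are $c_j=q_j-q_{j-1}$. The catalog is partitioned into classes. The objects of class $a$ share a size $s_a>0$, a weight $w_a>0$ and a quantizer $Q_a$. A policy is *quantized* if $\boldsymbol y_t\in\mathcal Y$ is a deterministic function of $r_1,\dots,r_{t-1}$ and $y_{t,n}/s_a\in Q_a$ for every object $n$ of class $a$.

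The initial state, memory and running time of a quantized policy are unrestricted. We write $c_{\max}=\max_j c_j$, and $q^*$ for the highest level $q_j$ with $c_j=c_{\max}$. For equal chunks, $q^*=1$.

**Definition 2 (Minimax dynamic regret).** The regret against $\boldsymbol z_1,\dots,\boldsymbol z_T\in\mathcal Y$ and the path length of this comparator are

$$R_T=\sum_{t=1}^T w_{r_t}(z_{t,r_t}-y_{t,r_t}),\qquad \mathrm{Path}(\boldsymbol z)=\sum_{t=1}^{T-1}\|(\boldsymbol z_t-\boldsymbol z_{t+1})^+\|_1 .$$

We denote by $R^*(T,P)$ the infimum, over quantized policies, of the supremum of $R_T$ over all request sequences and all comparators with $\mathrm{Path}(\boldsymbol z)\le P$.

### 2.2. qOGD

Suppose that all sizes are multiples of $\varepsilon$. The policy qOGD keeps an integer counter $f_n\in[0,s_n/\varepsilon+1]$ for each object, initially zero, and stores $y_n=\varepsilon(f_n-1)^+$. A request for $n$ adds $\eta w_n/\varepsilon$ to $f_n$, randomly rounded if it is not an integer, and the counter is clipped. Then all positive counters are decremented together until the state fits in the cache.

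For comparators of path length at most $P$, Theorem 4 and inequality (E.5) of [1] give

$$\mathbb E[R_T]\le \frac{s_{\max}C}{2\eta}+\frac{(s_{\max}+\varepsilon)P}{\eta}+\frac{\eta w_{\max}^2T}{2}+\varepsilon w_{\max}T+\frac{\varepsilon^2T}{8\eta}.\tag{1}$$

When the increments are integers, the last term disappears and qOGD is a quantized policy in the sense of Definition 1.

### 2.3. Motivation

For unit sizes and weights, the static regret is $\Omega(\sqrt{CT})$ [9, 5]. Concatenating static instances gives $\Omega(\sqrt{C(S+1)T})$ against comparators with $S$ switches [1, Lemma 9]. Path-length guarantees go back to Zinkevich [14]. Their optimal order was established in [12] for general convex losses and studied in [13] for caching. None of these lower bounds involves the granularity.

The classical adversary that requests a missing page [10] is easily adapted to force regret about $\varepsilon T$; see Case 1 in Section 4.2. Together, these arguments give only the order $\max\{\varepsilon T,\sqrt{PT}\}$. They cannot tell whether the two losses add up, or whether better rounding could hide one behind the other. This requires matching constants.

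## 3. Beyond qOGD: Dynamic Regret of Threshold Policies

Give each object $n$ thresholds $0\le b_{n,1}\le b_{n,2}\le\cdots$, one per chunk. Give it also a cap $\lambda_n$ that is at least $w_n$ times its largest threshold. A vector of credits $\boldsymbol x\ge\boldsymbol 0$ induces the state

$$y_n(\boldsymbol x)=s_n\sum_j c_{n,j}\,\mathbb 1\{w_nb_{n,j}<x_n\}.$$

**Algorithm 1: Threshold policy.** Start from $\boldsymbol x=\boldsymbol 0$. In each round:

1. Hold $\boldsymbol y(\boldsymbol x)$ and receive a request $n$.
2. Set $x_n\leftarrow\min\{x_n+w_n,\lambda_n\}$.
3. Set $\boldsymbol x\leftarrow(\boldsymbol x-\xi\boldsymbol 1)^+$, where $\xi\ge0$ is the smallest shift that makes the induced state feasible.

The smallest shift exists because the occupancy is nonincreasing and right-continuous in $\xi$, and is eventually zero. Uniformly decreasing credits are familiar from GreedyDual-Size [7] and Landlord [11]. The thresholds enter our analysis through

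$$G_j(\boldsymbol b)=\sum_{i\ge j}c_i\,(1+b_j-b_i)^+,\qquad G(\boldsymbol b)=\max_j G_j(\boldsymbol b).$$

**Theorem 1 (Dynamic regret of threshold policies).** *Let $\lambda=\max_n\lambda_n$, $\Gamma=\max_n w_ns_nG(\boldsymbol b_n)$, and $\bar b=\max_n w_n\sum_jc_{n,j}b_{n,j}\le\lambda$. For every request sequence and every comparator, Algorithm 1 satisfies*

$$R_T\le \Gamma\,T+\lambda\,\mathrm{Path}(\boldsymbol z)+\bar b\,C .$$

*Proof.* We use a piecewise linear version of the usual OGD potential [14]. Let

$$U_n(x)=s_n\sum_jc_{n,j}(x-w_nb_{n,j})^+,\qquad \Phi(\boldsymbol x,\boldsymbol z)=\sum_n\big(U_n(x_n)-x_nz_n\big).$$

For the requested object, omitting its index,

$$U(x+w)-U(x)-wy=s\sum_{i:\,wb_i\ge x}c_i(x+w-wb_i)^+\le ws\,G(\boldsymbol b).$$

The inequality follows by raising $x$ to the smallest $wb_j\ge x$; if there is none, the sum is empty. Adding $w$ to the credit thus raises $\Phi$ by at most $\Gamma-w(z-y)$. Clipping does not raise $\Phi$, because $U$ has slope $s\ge z$ above the cap.

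During the shift, $\sum_nU_n$ decreases at a rate equal to the current occupancy, which exceeds $C$. The term $-\langle\boldsymbol x,\boldsymbol z\rangle$ increases at rate at most $C$. Hence the shift does not raise $\Phi$. A move of the comparator raises $\Phi$ by $\langle\boldsymbol x,\boldsymbol z_t-\boldsymbol z_{t+1}\rangle\le\lambda\|(\boldsymbol z_t-\boldsymbol z_{t+1})^+\|_1$.

Initially $\Phi=0$. At all times $U_n(x_n)\ge(z_n/s_n)U_n(x_n)\ge z_n(x_n-\bar b)$, so $\Phi\ge-\bar bC$. Summing over the rounds proves the claim. □

**Corollary 1 (A sharper bound for qOGD).** *Let $w_n=1$, let all sizes be multiples of $\varepsilon$, and let $\eta=m\varepsilon$ for an integer $m\ge1$. Against comparators of path length at most $P$, qOGD satisfies*

$$R_T\le\frac{(s_{\max}+\varepsilon)(P+C/2)}{\eta}+\frac{\eta T}{2}+\frac{\varepsilon T}{2}.$$

*Proof.* qOGD is Algorithm 1 with $x_n=f_n/m$, $b_{n,j}=j/m$ and $\lambda_n=(s_n+\varepsilon)/\eta$. Here $\bar b=\lambda/2$ and $\Gamma\le\varepsilon\sum_{i\ge0}(1-i/m)^+=\varepsilon(m+1)/2$. □

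Optimizing the thresholds leads to the quantities

$$g_Q(\lambda)=\min_{0\le b_1\le\dots\le b_k\le\lambda}G(\boldsymbol b),\qquad g(\lambda)=\max_a\,w_as_a\,g_{Q_a}(\lambda/w_a),$$

$$\rho(\pi)=\inf_{\lambda\ge0}\{g(\lambda)+\lambda\pi\}.\tag{2}$$

With one auxiliary variable per positive part, $\rho(\pi)$ is the value of a linear program whose size is quadratic in the number of levels. The function $\rho$ is positive, nondecreasing and concave.

**Lemma 1.** *For every quantizer, $g_Q(\lambda)\ge\frac12\sum_jc_j^2+\frac1{2(\lambda+1)}$.*

*Proof.* Averaging over $j$ gives

$$G(\boldsymbol b)\ge\sum_jc_jG_j(\boldsymbol b)=\frac12\sum_jc_j^2+\frac12\sum_{i,j}c_ic_j(1-|b_i-b_j|)^+ .$$

The double sum equals $\int\phi^2$, where $\phi=\sum_ic_i\mathbb 1_{[b_i,b_i+1]}$. This function has integral one and support in $[0,\lambda+1]$. By Cauchy–Schwarz, $\int\phi^2\ge1/(\lambda+1)$. □

## 4. Our Lower Bound: Threshold Policies Are Asymptotically Minimax

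**Theorem 2 (Minimax dynamic regret of quantized caching).** *Let $0<\delta\le1/100$ and $K=\delta^{-17}$. Suppose that $C\ge Ks_{\max}$, that $KC\le P\le s_{\max}T$, and that each class $a$ contains at least $KC/(s_aq_a^*)$ objects. Then*

$$(1-23\delta)\,T\rho(P/T)\ \le\ R^*(T,P)\ \le\ (1+C/P)\,T\rho(P/T).$$

The constant $K$ does not depend on the quantizers, sizes, weights or horizon. For equal chunks, the catalog condition says that each class is $K$ times larger than the cache. A budget of $s_{\max}T$ already lets the comparator serve every request in full.

The upper bound follows from Theorem 1. Optimal thresholds and caps $\lambda_n=\lambda$ give $R_T\le g(\lambda)T+\lambda(P+C)$, and we take the infimum over $\lambda$. The rest of this section proves the lower bound.

The adversary maintains a vector $\boldsymbol p$ that, up to a small rescaling, is the conditional mean of a comparator fixed later. Martingales of conditional means are a classical tool in repeated games [3]; see also [2, 8] for minimax arguments in online learning and competitive analysis. Our martingale lives on the quantizer's own levels, and a coordinate moves only when the policy stores less than $p_n$. Because of quantization, the policy is then short by a whole chunk. A request accompanies an upward jump, so the policy loses both the jump and that chunk.

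### 4.1. Two preliminary lemmas

**Lemma 2 (Equalizing thresholds).** *Let $0<\delta\le1/100$, and let $\gamma\le1-\delta$ satisfy $c_{\max}\le(1-\delta)\gamma$. There are thresholds $0=b_1\le\dots\le b_k=\Lambda$ such that:*

1. *$G_j(\boldsymbol b)\le\gamma$ for all $j$, with equality whenever $b_j<\Lambda$;*
2. *$b_j\ge(1-4\delta)\Lambda$ if $q_j\ge1-\delta^3$, and $b_j\le4\delta\Lambda$ if $q_{j-1}\le\delta^3$.*

**Lemma 3 (Mean-preserving repair).** *Let $\boldsymbol\zeta$ be a random vector with finitely many values in $[0,1]^N$, and let $C'=\mathbb E\sum_n\zeta_n$. There is a function $\hat{\boldsymbol z}$ of $\boldsymbol\zeta$, with values in $[0,1]^N$, such that $\sum_n\hat z_n=C'$ always and*

$$\mathbb E\hat{\boldsymbol z}=\mathbb E\boldsymbol\zeta,\qquad \mathbb E\|\hat{\boldsymbol z}-\boldsymbol\zeta\|_1\le\mathbb E\Big|\sum_n\zeta_n-C'\Big| .$$

The proofs are in Appendices A and B.

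### 4.2. One episode

An *episode* consists of $L$ requests and a comparator for those rounds. We write $R$ for its regret and $V$ for its path length plus $C$. The extra $C$ pays for the transition to whatever follows.

**Proposition 1 (One episode).** *Under the assumptions of Theorem 2, let $\lambda>0$, $0<\theta\le g(\lambda)$ and $\theta L\le2\lambda C/\delta^2$. For every quantized policy there is an episode with*

$$V\le3\delta^{-7}C\qquad\text{and}\qquad R\ge(1-12\delta)\big[\theta L+\lambda(V-5C)\big].\tag{3}$$

*Proof.* We request only objects of a class that attains the maximum in $g(\lambda)$. Replacing $(C,\lambda,\theta)$ by $(C/s,\lambda/w,\theta/(ws))$ leaves the statement unchanged. We may therefore assume a single class with $s=w=1$, $C\ge K$, $N\ge KC/q^*$ and $\theta\le g_Q(\lambda)\le1$.

**Case 1: $c_{\max}\ge(1-2\delta)\theta$.** Write $C=n_0q^*+u$ with $n_0$ an integer and $0\le u<q^*$. Set $p_n=q^*$ on $n_0$ objects, $p_n=\min\{u+c_{\max},q^*\}$ on one more, and $p_n=0$ elsewhere.

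Every quantized state has $y_n\le p_n-c_{\max}$ for some $n$. Indeed, a level below $q^*$ is at most $q^*-c_{\max}$. If none of the first $n_0$ objects is below $q^*$, the next one has $y_n\le u<q^*$.

Always request such an object, and use the static comparator $\boldsymbol p\,C/(C+c_{\max})$. The regret per request is at least $c_{\max}(1-1/C)$, and $V=C$. This gives (3).

**Case 2: $c_{\max}<(1-2\delta)\theta$.** Set $\gamma=(1-\delta)\theta$ and take the thresholds of Lemma 2. Since $G(\boldsymbol b)\le\gamma<g_Q(\lambda)$, we have $\Lambda>\lambda$.

*Step 1: a Markov chain on the levels.* For $0<j<k$, let $h(j)$ be the largest index $h$ with $b_h<b_j+1$. Then $h(j)>j$, because either $b_j=\Lambda$ and $h(j)=k$, or $G_j=\gamma>c_j$. Let $W_j=q_{h(j)}-q_{j-1}$.

From level $q_j$, the chain jumps up to $q_{h(j)}$ with probability $c_j/W_j$ and otherwise steps down to $q_{j-1}$. Levels $0$ and $1$ are absorbing. The chain is a martingale and is absorbed almost surely. Started at $q$, it therefore ends at $1$ with probability $q$.

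*Step 2: the adversary.* Set

$$F=\lceil\delta C\rceil,\qquad C'=C+3\gamma F\le2C,\qquad B=\lceil2\delta^{-7}\rceil .$$

Let $\overline q$ be the largest level at most $1-\delta^3$, and $\underline q$ the smallest level at least $\delta^3$. Let $A=(1-\overline q)F$, so that $A\ge\delta^4C$.

We set aside $2F$ *reservoir* objects and call the others *main* objects. Each main object carries a hidden, independent trajectory of the chain, and $p_n$ is its last revealed position. Initially $\lfloor C'\rfloor-F$ main objects are at level $1$ and the others at level $0$. At all times the reservoir objects share equally the mass needed to make $\sum_np_n=C'$. Let $X$ be the sum of all increments revealed so far along trajectories.

**Algorithm 2: Adversary.** Repeatedly apply the first applicable rule. Here $\boldsymbol y$ is the policy's current state, and ties are broken by index.

1. *Stop* if $L$ requests have been issued, or $B$ releases have been made, or $|X|>F/2$.
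2. *Release* if at least $F$ main objects are at level $1$. Lower $F$ of them to $\overline q$, which removes mass $A$. Then raise other main objects with $p_n\le\delta^4$ to $\underline q$, one at a time, until the next one would take the added mass above $A$. Give every changed object a new independent trajectory.
3. *Request* an object with $p_n-y_n\ge\gamma$, if there is one. Leave $\boldsymbol p$ unchanged.
4. *Move* a main object with $y_n<p_n=q_j<1$ by revealing its next position. Request it if it jumps up and $b_j<\Lambda$.

We check that the rules are well defined. When rule 4 is reached, fewer than $3F$ objects are in the reservoir or at level $1$, and each has $p_n-y_n<\gamma$. Since $\sum_n(p_n-y_n)\ge3\gamma F$, the object required by rule 4 exists.

At most $2C/\delta^4$ objects have $p_n>\delta^4$, and a release raises at most $2A/\delta^3$ objects. The catalog therefore never runs out. A release lowers the total main mass by an amount in $[0,1)$. Thus the reservoir mass stays in $[F/2-1,\ 3F/2+B+2]\subset[0,2F]$, and $\boldsymbol p\in[0,1]^N$.

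The number of steps is bounded. Indeed, an upward jump either issues a request or absorbs its trajectory, and a trajectory makes at most $k$ consecutive downward steps.

Let $L'\le L$ be the number of requests issued and $\beta\le B$ the number of releases. We complete the episode with $L-L'$ requests for one object, which the comparator then stores in full. These rounds have nonnegative regret.

*Step 3: regret against $\boldsymbol p$.* Let $S$ be the sum of $p_n-y_n$ over the $L'$ requests, where $n$ is the requested object. Here $p_n$ is taken after the step, and $y_n$ is the amount the policy holds when the request arrives. Define

$$H=\sum_{n\text{ main}}\ \sum_{j:\,q_j\le p_n}c_jb_j\ \in[0,\Lambda C'],$$

and let $D$ be the total change of $H$ caused by rule 4.

Consider a move from $q_j$. If $b_j=\Lambda$, then $b_i=\Lambda$ for all $i\ge j$. The expected change of $H$ is zero and no request is issued. If $b_j<\Lambda$, the identity $G_j=\gamma$ shows that the expected change is

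$$\frac{c_j}{W_j}\sum_{i=j}^{h(j)}c_ib_i-c_jb_j=\frac{c_j}{W_j}\sum_{i=j}^{h(j)}c_i(b_i-b_j)=\frac{c_j}{W_j}(W_j-\gamma)\ge0 .$$

In this case a request is issued with probability $c_j/W_j$. Because the policy is quantized, $y_n<q_j$ implies $y_n\le q_{j-1}$. The request thus adds at least $W_j-\gamma$ to $S-\gamma L'$. Rule 3 never decreases $S-\gamma L'$. Summing over the steps,

$$\mathbb ES\ge\gamma\,\mathbb EL'+\mathbb ED,\qquad \mathbb ED\ge0 .$$

By Lemma 2, a release removes mass $A$ from chunks with thresholds at least $(1-4\delta)\Lambda$. It adds mass at most $A$ to chunks with thresholds at most $4\delta\Lambda$. It therefore lowers $H$ by at least $(1-8\delta)\Lambda A$, and so $D\ge\Lambda[(1-8\delta)A\beta-2C]$. As $\mathbb ED\ge(\lambda/\Lambda)\,\mathbb ED$, we obtain

$$\mathbb ES\ge\gamma\,\mathbb EL'+\lambda\big[(1-8\delta)A\,\mathbb E\beta-2C\big].\tag{4}$$

*Step 4: the comparator.* The releases divide the run into blocks $l=0,\dots,\beta$, whose ends are stopping times. Within a block, $\boldsymbol p$ is a martingale, including its reservoir coordinates.

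For a main object $n$, let $\zeta^l_n\in\{0,1\}$ be the absorbing state of the trajectory it carries in block $l$. For a reservoir object, let $\zeta_n^l$ be its value of $p_n$ at the end of the block. The adversary's choices depend only on revealed positions. By the Markov property, given the history at any point of block $l$, the main coordinates of $\boldsymbol\zeta^l$ are independent Bernoulli variables with means $p_n$. Their sum has conditional variance at most $C'$.

Apply Lemma 3 conditionally on the history at the end of block $l$. It yields $\hat{\boldsymbol z}^l\in[0,1]^N$ with sum $C'$ and conditional mean $\boldsymbol p$. Its conditional expected $\ell_1$-distance from $\boldsymbol\zeta^l$ is at most $\sqrt{C'}$. Throughout block $l$, the comparator holds

$$\boldsymbol z^l=(C/C')\,\hat{\boldsymbol z}^l\in\mathcal Y .$$

By optional stopping, the conditional mean of $\hat{\boldsymbol z}^l$ after any step of block $l$ is the current $\boldsymbol p$. The scaling loses at most $1-C/C'\le6\delta\gamma$ per request. Hence

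$$\mathbb ER\ge\mathbb ES-6\delta\gamma L.\tag{5}$$

Within a block, the total main mass is the conditional mean of $\sum_{n\text{ main}}\zeta_n^l$. Given the history at the start of the block, the increment of $X$ over the block therefore has mean zero and variance at most $C'$. At the stopping time, Chebyshev's inequality gives

$$\Pr(|X|>F/2)\le4(B+1)C'/F^2\le\delta.\tag{6}$$

*Step 5: the path length.* Condition on a history at which block $l$ ends with a release. The expected value of $\|(\hat{\boldsymbol z}^l-\hat{\boldsymbol z}^{l+1})^+\|_1$ is at most the sum of four contributions.

- Each of the $F$ lowered objects has $\zeta_n^{l+1}=0$ with probability $1-\overline q$. Together they contribute $A$.
- Each of the at most $2A/\delta^3$ raised objects has $\zeta^l_n=1$ with probability at most $\delta^4$. Together they contribute at most $2\delta A$.
- The reservoir contributes at most $1+\sqrt{C'}$.
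- The two repairs contribute at most $2\sqrt{C'}$.

All other main objects keep their trajectories, so $\zeta_n^l=\zeta_n^{l+1}$ for them. Moreover, $1+3\sqrt{C'}\le\delta^5C\le\delta A$. Scaling by $C/C'$ and omitting blocks without requests can only shorten the path. Counting the switch to the final $L-L'$ rounds, we get

$$\mathbb EV\le(1+3\delta)A\,\mathbb E\beta+2C,\qquad V\le(B+2)C\le3\delta^{-7}C\ \text{ always}.\tag{7}$$

*Step 6: conclusion.* We have $\delta\lambda AB\ge2\lambda C/\delta^2\ge\gamma L$. Unless $|X|>F/2$, the run stops with $L'=L$ or $\beta=B$, and then $\gamma L'+\delta\lambda A\beta\ge\gamma L$. Combining this with (4)–(6), and then using (7),

$$\mathbb ER\ge(1-7\delta)\gamma L+\lambda\big[(1-9\delta)A\,\mathbb E\beta-2C\big]\ge(1-12\delta)\big[\theta L+\lambda(\mathbb EV-5C)\big].$$

Some realization therefore satisfies (3). □

### 4.3. From a price to a budget

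Proposition 1 puts a price on evictions, whereas Theorem 2 requires a hard budget. We concatenate episodes and adjust the price by a dual gradient step, as in online budget pacing [4].

*Proof of the lower bound in Theorem 2.* Let $\pi=P/T$, $\rho=\rho(\pi)$ and $L=\lceil C/(\delta\pi)\rceil$. Since $\pi\le s_{\max}\le C$, we have $C/\delta\le\pi L\le2C/\delta$. In particular $L\le\delta T$. Set

$$\lambda_0=\frac{\delta\rho}{\pi},\qquad V_0=\pi L+5C\le(1+5\delta)\pi L,\qquad V_{\max}=3\delta^{-7}C,\qquad \nu=\frac{2\delta\rho L}{V_{\max}^2}.$$

Start with $\mu_1=0$. For episode $e$, apply Proposition 1 to the policy as it continues after the earlier episodes, with $\lambda=\lambda_0+\mu_e$ and $\theta=\min\{g(\lambda),\rho\}$. This is allowed because $\theta L\le\lambda_0\pi L/\delta\le2\lambda C/\delta^2$. Then set $\mu_{e+1}=(\mu_e+\nu(V_e-V_0))^+$.

By (2), $\theta+\lambda\pi\ge\rho$. Also $\lambda_0V_0\le2\delta\rho L$. Thus (3) gives

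$$\frac{R_e}{1-12\delta}\ge\rho L+\lambda(V_e-V_0)\ge(1-2\delta)\rho L+\mu_e(V_e-V_0).$$

Since $|V_e-V_0|\le V_{\max}$, we have $\mu_{e+1}^2\le\mu_e^2+2\nu\mu_e(V_e-V_0)+\nu^2V_{\max}^2$. Summing over $M$ episodes,

$$\frac1{1-12\delta}\sum_{e\le M}R_e\ge(1-3\delta)\rho LM+\frac{\mu_{M+1}^2}{2\nu}.\tag{8}$$

The overspending $E_M=\sum_{e\le M}(V_e-V_0)$ satisfies $\mu_{M+1}\ge\nu E_M$. Stop as soon as $M=\lfloor(1-7\delta)T/L\rfloor$ or $E_M\ge\delta P$. Fill the remaining rounds with requests for one object that the comparator stores in full. The total path length is at most

$$MV_0+E_M\le(1-7\delta)(1+5\delta)P+\delta P+V_{\max}\le P .$$

Under the first stopping condition, $LM\ge(1-8\delta)T$, and (8) gives regret at least $(1-23\delta)\rho T$. Under the second,

$$\frac{\mu_{M+1}^2}{2\nu}\ge\frac{\nu\delta^2P^2}{2}=\rho T\,\frac{\delta^3P\,\pi L}{V_{\max}^2}\ge\rho T\,\frac{\delta^{16}P}{9C}\ge\rho T,$$

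and (8) gives the same conclusion. □

## 5. How Far qOGD Can Be Improved

### 5.1. Byte hit ratio

For $k$ equal chunks, define

$$\psi_k(\pi)=\min_{m\in\{1,2,\dots\}}\Big\{\frac{m+1}{2k}+\frac{k\pi}{m}\Big\}.$$

Its graph is the polygon with vertices $\big(\binom m2/k^2,\ m/k\big)$, $m\ge1$. Its breakpoints are thus at the triangular numbers, scaled by $1/k^2$.

**Lemma 4.** *For a single class with $s=w=1$ and $k$ equal chunks,*

$$(1-\psi_k(\pi))\,\psi_k(\pi)\le\rho(\pi)\le\psi_k(\pi).$$

The proof is in Appendix C.

In the next two corollaries, all sizes are multiples of $\varepsilon$ and policies store multiples of $\varepsilon$. We call a sequence of instances *large at size $s$* if

$$\frac Cs\to\infty,\qquad \frac PC\to\infty,\qquad \frac{sN_s}{C}\to\infty,\qquad \frac\varepsilon s\to0,\qquad \frac P{sT}\to0,$$

where $N_s$ is the number of objects of size $s$. No relation between these rates is required.

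**Corollary 2 (Optimality of qOGD).** *Let $w_n=1$. Along any sequence of instances that is large at size $s_{\max}$,*

$$R^*(T,P)=(1+o(1))\,\Psi,\qquad \Psi=\min_{m\in\{1,2,\dots\}}\Big\{\frac{(m+1)\varepsilon T}{2}+\frac{s_{\max}P}{m\varepsilon}\Big\}.$$

*qOGD attains this value with $\eta=m\varepsilon$, where $m$ is a minimizer.*

*Proof.* Corollary 1 bounds the regret of qOGD by $(1+\varepsilon/s_{\max})(1+C/(2P))\Psi$. For the lower bound, request only objects of size $s_{\max}$, and apply Theorem 2 and Lemma 4 with $k=s_{\max}/\varepsilon$. We have $\Psi=s_{\max}T\,\psi_k(P/(s_{\max}T))$, and this value of $\psi_k$ tends to zero. □

The vertices of the polygon lie on a parabola. This fact and the AM–GM inequality give

$$\frac{\varepsilon T}{2}+\sqrt{2s_{\max}PT}\ \le\ \Psi\ \le\ \frac{\varepsilon T}{2}+\sqrt{\frac{\varepsilon^2T^2}{4}+2s_{\max}PT}.\tag{9}$$

The term $\sqrt{2s_{\max}PT}$ is the leading term of the unquantized OGD bound. The two losses therefore add up. For coarse chunks, namely when $\varepsilon^2T\ge s_{\max}P$, the minimizer is $m=1$ and $\Psi=\varepsilon T+s_{\max}P/\varepsilon$. For every step size, the bound (1) exceeds $\Psi$ by at least $\varepsilon T/2$.

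### 5.2. Object hit ratio

**Corollary 3.** *Let $w_n=1/s_n$. Along any sequence of instances that is large at size $s_{\min}$,*

$$R^*(T,P)=(1+o(1))\min_{m\in\{1,2,\dots\}}\Big\{\frac{(m+1)\varepsilon T}{2s_{\min}}+\frac{P}{m\varepsilon}\Big\}.$$

*Proof.* Use Theorem 1 with $b_{n,j}=j/m$ and $\lambda_n=1/(m\varepsilon)$, for which $\Gamma\le(m+1)\varepsilon/(2s_{\min})$. For the lower bound, request only objects of size $s_{\min}$ and apply Theorem 2 and Lemma 4. □

When $\varepsilon^2T=o(s_{\min}P)$, this value is asymptotic to $\sqrt{2PT/s_{\min}}$. The optimized bound (1) is then asymptotic to $\sqrt{2s_{\max}PT}/s_{\min}$, which is larger by the factor $\sqrt{s_{\max}/s_{\min}}$. The policy in the proof adds the same number of chunks on every request and evicts chunks at a rate proportional to object size.

### 5.3. Unequal chunks

Consider a single class with $s=w=1$. For $Q=\{0,q,1\}$, the definition gives

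$$g_Q(\lambda)=\max\{1-q,\ q+(1-q)(1-\lambda)^+\}.$$

Two equal chunks yield $\rho(\pi)=\min\{1,\frac12+\pi\}$. For $\frac14<\pi<1$, the choice $q=1-\sqrt\pi$ with $\lambda=q/(1-q)$ yields $\rho(\pi)\le2\sqrt\pi-\pi$, which is strictly smaller. Equal chunks are thus not always the best quantizer.

The possible gain is limited. Lemma 1 and the inequality $G\ge c_{\max}$ imply that every quantizer with $k$ chunks has

$$\rho(\pi)\ge\max\Big\{\frac1k,\ \frac1{2k}+\sqrt{2\pi}-\pi\Big\}.$$

Hence, as $\pi\to0$ under the assumptions of Theorem 2, the lower bound in (9) holds to leading order with $\varepsilon=1/k$ for every placement of the levels, including floating-point formats. When $k\sqrt{2\pi}$ is a positive integer, that lower bound equals $\Psi$, and qOGD is asymptotically optimal among all quantizers with $k$ chunks.

## 6. Discussion and Future Work

### 6.1. Randomization

Theorem 2 concerns deterministic quantized states. It also applies to randomized integral policies whose inclusion probabilities follow such a state, because their expected regret is that of the underlying state. This includes the Poisson-rounded policy of [1] with integer increments. It does not apply to policies that face an oblivious request sequence and may use arbitrarily fine probabilities.

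### 6.2. Small caches and static comparators

The constant $K=\delta^{-17}$ is very large, and we have not optimized it. The lower bound should be read as an asymptotic statement, whereas Theorem 1 and Corollary 1 hold for all capacities and horizons. We do not determine the sharp constant when $P=O(C)$ or when the cache holds only a few objects.

### 6.3. Running time and update cost

The lower bound allows unlimited computation and free cache updates. In Corollary 2 it is matched by qOGD, whose amortized time per request is $O(m)$ [1, Theorem 6]. We make no running-time claim for general threshold policies. A constant-time implementation of the policy in Corollary 3 is a natural next step.

## 7. Conclusion

For large caches, eviction budgets and catalogs, the dynamic regret of deterministic quantized caching is governed by a linear program over chunk thresholds. The same thresholds describe an optimal policy and an adversary that forces its regret. For the byte hit ratio with small chunks and a sublinear budget, half of the published quantization term of qOGD comes from its analysis. The other half is paid by every deterministic policy with the same granularity.

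## Appendix A. Equalizing Thresholds

*Proof of Lemma 2.* We construct the depths $d_j=\Lambda-b_j$ from the top down. Set $d_k=0$. For $j<k$, let $d_j$ be the least $d\ge d_{j+1}$ such that

$$\varphi_j(d):=c_j+\sum_{i>j}c_i(1-d+d_i)^+\le\gamma .$$

It exists because $c_j<\gamma$. Put $\Lambda=d_1$ and $b_j=\Lambda-d_j$. Then $G_j(\boldsymbol b)=\varphi_j(d_j)\le\gamma$.

If $d_j>d_{j+1}$, continuity gives $\varphi_j(d_j)=\gamma$. Moreover,

$$\varphi_j(d_{j+1})=c_j+\varphi_{j+1}(d_{j+1}).\tag{A.1}$$

Equality at $j+1$ therefore forces $d_j>d_{j+1}$, and hence equality at $j$. It follows that $G_j=\gamma$ whenever $d_j>0$. This is item 1.

For item 2 we prove three estimates, using $\gamma-c_j\ge\delta\gamma$.

*First, $d_j\le(1-q_j)/(\delta\gamma)$.* This is clear if $d_j=0$. Otherwise, let $h$ be the largest index with $d_j<d_h+1$. Then $\gamma=G_j\le c_j+q_h-q_j$, so $q_h-q_j\ge\delta\gamma$. Thus $h>j$ and $d_j<d_h+(q_h-q_j)/(\delta\gamma)$. Downward induction gives the estimate.

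*Second, $b_j\le q_{j-1}/(\delta\gamma)$.* On $[d_{i+1},d_i)$ we have $\varphi_i>\gamma$, and each positive part in $\varphi_i$ is at most one. The nonzero positive parts thus have total weight at least $\delta\gamma$, so $\varphi_i$ decreases at rate at least $\delta\gamma$. By (A.1), its total decrease on this interval is at most $c_i$. Hence $d_i-d_{i+1}\le c_i/(\delta\gamma)$. Summing over $i<j$ gives the estimate.

*Third, $\Lambda\ge\delta/(4\gamma)$.* Since $\gamma\ge G_1\ge1-\Lambda$, we have $\Lambda\ge\delta$, which suffices if $\gamma\ge1/4$. If $\gamma<1/4$, Lemma 1 gives $\Lambda\ge1/(2\gamma)-1\ge1/(4\gamma)$.

The third estimate says that $1/(\delta\gamma)\le4\Lambda/\delta^2$. Substituting this into the first two proves item 2. □

## Appendix B. Mean-Preserving Repair

The following exchange argument resembles those used to round fractional paging algorithms [6].

*Proof of Lemma 3.* Write $I(\boldsymbol v)=\mathbb E|\sum_nv_n-C'|$. Consider the $[0,1]^N$-valued functions $\boldsymbol v$ of $\boldsymbol\zeta$ that satisfy

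$$\mathbb E\boldsymbol v=\mathbb E\boldsymbol\zeta,\qquad \mathbb E\|\boldsymbol v-\boldsymbol\zeta\|_1+I(\boldsymbol v)\le I(\boldsymbol\zeta).$$

They form a compact set that contains $\boldsymbol\zeta$. Let $\hat{\boldsymbol z}$ minimize $I$ on this set.

Suppose that $I(\hat{\boldsymbol z})>0$. Then there are values $\omega,\omega'$ of $\boldsymbol\zeta$, both of positive probability, at which the sum of $\hat{\boldsymbol z}$ is respectively above and below $C'$. Some coordinate satisfies $\hat z_n(\omega)>\hat z_n(\omega')$. Lower the first value by $u/\Pr(\omega)$ and raise the second by $u/\Pr(\omega')$.

For small $u>0$, both values stay in $[0,1]$ and the mean is unchanged. The quantity $I$ decreases by $2u$, while the expected distance from $\boldsymbol\zeta$ increases by at most $2u$. This contradicts minimality, so $I(\hat{\boldsymbol z})=0$. □

## Appendix C. The Value for Equal Chunks

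*Proof of Lemma 4.* The thresholds $b_j=j/m$, with $\lambda=k/m$, have $G\le(m+1)/(2k)$. This proves the upper bound.

For the lower bound, fix $1\le m\le k$ and any thresholds in $[0,\lambda]$. For $j\le k-m+1$,

$$k\,G(\boldsymbol b)\ge m-\sum_{i=0}^{m-1}(b_{j+i}-b_j).$$

By telescoping, $\sum_{j=1}^{k-m+1}(b_{j+i}-b_j)\le i\lambda$. Averaging over $j$ gives $k\,G\ge m-\lambda\binom m2/(k-m+1)$. Therefore

$$\rho\left(\frac{\binom m2}{k(k-m+1)}\right)\ge\frac mk.\tag{C.1}$$

Now choose $m\ge1$ with $\binom m2\le k^2\pi\le\binom{m+1}2$. On this interval, $\psi_k$ increases linearly from $m/k$ to $(m+1)/k$. If $m\ge k$, then $\psi_k(\pi)\ge1$ and the claim is trivial.

Otherwise let $\alpha=1-m/k$. Apply (C.1) for $m$ and $m+1$. Monotonicity and concavity of $\rho$ then give $\rho(\pi/\alpha)\ge\psi_k(\pi)$. Since $\rho$ is concave and nonnegative,

$$\rho(\pi)\ge\alpha\,\rho(\pi/\alpha)\ge(1-\psi_k(\pi))\,\psi_k(\pi).\qquad\square$$
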